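\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title{Smoothed Analysis of Constraint Generation for Wasserstein Distributionally Robust Two-stage Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage linear programs over Euclidean 1-Wasserstein balls can be solved by generating extreme points of the dual recourse polytope. The known bound for exact termination is the number of these points, which is exponential in general. This paper proves a polynomial smoothed bound for the same algorithm with exactly solved subproblems. Suppose that the first-stage set is convex and compact, the dual polyhedron is bounded, and all entries of the technology matrix and the right-hand side are uncertain. Perturb the right-hand sides of $N$ arbitrary samples by Gaussian noise of standard deviation $\sigma$, and let $\epsilon\le1$ be the ball radius. If $N$ and $N\epsilon^2$ exceed explicit polynomial thresholds, then with probability at least $1-\delta$ the algorithm stops at the \emph{exact} optimum in a number of iterations polynomial in the encoding length of the recourse problem, the norms of the data, $1/\epsilon$, $1/\sigma$, $1/\delta$ and $\log N$. For a tolerance $\tau>0$, the bound is polynomial in $\log(1/\tau)$ and does not depend on $N$, on the number of first-stage variables, or on the shape of the dual set, which may be any compact convex set. For other affine uncertainty models with a strongly convex Wasserstein term, the bounds apply to all iterations except those that refine this term.
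\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Cutting-plane methods are often equipped with a trust region or a proximal term to prevent oscillation. When the technology matrix is uncertain, the Wasserstein term in the master problem can play this role. With sufficiently many noisy samples, we show that the plain method is unlikely to take exponentially many iterations, however ill-conditioned the recourse polytope is. The polynomial bound has a high degree and is not meant to predict actual iteration counts.
\end{abstract}

\section{Introduction}
Distributionally robust (DR) two-stage programs protect a decision against all distributions that are close to the observed samples \cite{esfahani,hanasusanto}. Wang, You, Song and Zhang \cite{wang} study such programs over 1-Wasserstein balls. For uncertainty in the constraints, they derive a second-order conic program (SOCP) with one group of constraints for each point in the extreme point set $\cE$ of the dual recourse polytope. They generate these points iteratively and prove termination in $O(|\cE|)$ iterations. In their largest test $|\cE|=2^{20}$, yet the average number of iterations stays between $8$ and $11$ as the sample size ranges from $10$ to $1000$.

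This raises the question of whether the algorithm admits a polynomial iteration bound. It belongs to the family of Kelley's method and the L-shaped methods \cite{kelley,vanslyke,birge}, and Kelley's method can take exponentially many steps \cite[Sec.~3.3.2]{nesterov}. The model of \cite{wang} has a helpful feature: uncertainty in the technology matrix can make the Wasserstein term strongly convex. By itself, this gives the known $O(1/\tau)$ bound for a tolerance $\tau$ \cite{teo}. That bound does not answer the question, since exact termination may require an exponentially small $\tau$.

We answer the question in the framework of smoothed analysis \cite{spielman}. Only the right-hand sides of the samples are perturbed, and the recourse problem is arbitrary. The main observation is that a single sample can move the optimizer by only $O(1/N)$. Hence, for large $N$, the optimal multiplier of each sample is likely to be an extreme point or to lie on an edge, and the expected number of samples of the second kind is bounded independently of $N$. The samples of the first kind behave on average like a smooth function. On each sample of the second kind, the algorithm behaves like a one-dimensional Newton method.

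Let $k$ be the number of second-stage constraints, $\mu$ the modulus of strong convexity, $\alpha$ a bound on the sampled technology matrices, and $\sigma$ the noise level. With the dual polytope scaled into $[0,1]^k$, let $\Gamma=k\max\{1,\alpha^2/(\mu\sigma)\}$. Under Assumptions \ref{a1}--\ref{a3} below and for $N\ge8\Gamma^2/\delta$, our contributions are as follows.
\begin{itemize}
\item With probability at least $1-\delta$, the number of iterations needed for a tolerance $\tau$ is polynomial in $\Gamma$, $1/\delta$ and the logarithms of $1/\tau$ and of the problem scale (Theorem \ref{t-approx}). The bound extends to nonpolyhedral dual sets (Corollary \ref{c-convex}).
\item With the same probability, the algorithm terminates \emph{exactly}, with $\log(1/\tau)$ replaced by $\log N$ and the encoding length of the recourse problem (Theorem \ref{t-exact}).
\item These two bounds exclude the iterations that refine the Wasserstein term. There are no such iterations if all entries of the technology matrix and the right-hand side are uncertain. The total count is then polynomial for radii down to the order $N^{-1/2}$ (Corollary \ref{c-full}).
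\end{itemize}
The results count iterations. They do not remove the norm maximization subproblem of \cite{wang}, which is NP-hard \cite{bodlaender}, although in Corollary \ref{c-full} it has to be solved only once.

Section \ref{s-form} presents the model and the algorithm. Section \ref{s-dual} describes the optimal multipliers under perturbed samples. Section \ref{s-iter} derives the iteration bounds, and Section \ref{s-con} concludes.

{\bf Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $[N]=\{1,\dots,N\}$, and $\bm e_a$ is the $a$-th unit vector. For an index set $J$, the vectors $\bm u_J$ and $\bm u_{-J}$ contain the entries inside and outside $J$. All constants hidden by $O(\cdot)$ in Sections \ref{s-dual} and \ref{s-iter} are absolute.

\section{Problem Formulation}\label{s-form}
\subsection{The Distributionally Robust Two-stage Problem}
Let $\cX\subset\R^n$ be a nonempty compact convex set of diameter at most $D$. The second-stage cost of $\bm x\in\cX$ is
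\[
Q(\bm x,\bm\xi)=\min\{\bm z^T\bm y:\ A(\bm\xi)\bm x+B\bm y\ge\bm b(\bm\xi),\ \bm y\ge\bm 0\}.
\]
The technology matrix $A(\bm\xi)=A^{(0)}+\sum_l\xi_lA^{(l)}\in\R^{k\times n}$ and the right-hand side $\bm b(\bm\xi)=\bm b^{(0)}+\sum_l\xi_l\bm b^{(l)}\in\R^k$ are affine in $\bm\xi\in\R^m$. As in \cite{wang}, we require the following.

\begin{assum}\label{a1}
The set $\cP=\{\bm p\in\R^k_+:B^T\bm p\le\bm z\}$ is nonempty and bounded.
\end{assum}

We exclude the trivial case $\cP=\{\bm0\}$ and choose the unit of cost so that the largest coordinate of any point of $\cP$ equals one. Thus $\cP\subseteq[0,1]^k$. Let $\cE$ be the set of its extreme points, and let $h(\bm u)=\max_{\bm p\in\cP}\bm p^T\bm u$. By duality, $Q(\bm x,\bm\xi)=h(\bm b(\bm\xi)-A(\bm\xi)\bm x)$.

Given samples $\widehat{\bm\xi}^1,\dots,\widehat{\bm\xi}^N$, write $A_i=A(\widehat{\bm\xi}^i)$ and $\bm b_i=\bm b(\widehat{\bm\xi}^i)$. The DR problem minimizes $\bm c^T\bm x+\sup_{\mathbb F}\mathbb E_{\mathbb F}[Q(\bm x,\bm\xi)]$, where $\mathbb F$ ranges over the distributions on $\R^m$ within Euclidean 1-Wasserstein distance $\epsilon$ of the empirical distribution. By \cite{esfahani} and \cite[Theorem 2]{wang}, it is equivalent to
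\begin{equation}\label{prob}
f^*=\min_{\bm x\in\cX}f(\bm x),\qquad f(\bm x)=\psi(\bm x)+\frac1N\sum_{i=1}^Nh(\bm b_i-A_i\bm x),
\end{equation}
where
\[
\psi(\bm x)=\bm c^T\bm x+\epsilon R(\bm x),\qquad R(\bm x)=\max_{\bm p\in\cP}\|C(\bm x)\bm p\|,
\]
and the $l$-th row of $C(\bm x)$ is $(\bm b^{(l)}-A^{(l)}\bm x)^T$. We call $\epsilon R$ the Wasserstein term. The radius $\epsilon$ is deterministic and may depend on $N$.

\begin{assum}\label{a2}
The function $\psi(\bm x)-\mu\|\bm x\|^2/2$ is convex on $\cX$ for some $\mu>0$.
\end{assum}

To verify this in examples, note that for $w_0>0$ and $W\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{hess}
\nabla^2(w_0+\bm x^TW\bm x)^{1/2}\succeq w_0\,(w_0+\bm x^TW\bm x)^{-3/2}\,W.
\end{equation}

\begin{exmp}\label{ex-full}
Let $B$ and $\bm z$ be arbitrary subject to Assumption \ref{a1}, and let $\bm\xi$ list all entries of the technology matrix and the right-hand side. Then $\|C(\bm x)\bm p\|=\|\bm p\|(1+\|\bm x\|^2)^{1/2}$. Suppose that $\|\bm x\|\le r_{\cX}$ on $\cX$. Since $\max_{\cP}\|\bm p\|\ge1$, Assumption \ref{a2} holds with $\mu=\epsilon(1+r_{\cX}^2)^{-3/2}$.
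\end{exmp}

\begin{exmp}\label{ex-order}
In the material order problem of \cite{wang}, $B=I$ and $\cP$ is the box $[\bm0,\bm z]$ with $\bm z>\bm0$. Let $\bm\xi$ list all demands and the entries $(a,l)\in U$ of the technology matrix. Then
\[
\|C(\bm x)\bm p\|^2=\sum_ap_a^2\Big(1+\sum_{l:(a,l)\in U}x_l^2\Big),
\]
which is maximized at $\bm p=\bm z$. By \eqref{hess}, Assumption \ref{a2} holds if $\epsilon>0$ and $U$ meets every column.
\end{exmp}

The last assumption describes the samples.

\begin{assum}\label{a3}
The matrices $A_i$ are fixed and satisfy $\|A_i\|\le\alpha$ for some $\alpha>0$. The $Nk$ entries of $\bm b_1,\dots,\bm b_N$ are independent, and each has a unimodal density bounded by $1/\sigma$.
\end{assum}

This covers arbitrary samples whose right-hand sides receive independent $\mathcal N(\bm0,\sigma^2I)$ perturbations. By conditioning, our results also cover independent samples in which $A_i$ is random with $\|A_i\|\le\alpha$ and, given $A_i$, the vector $\bm b_i$ is Gaussian with covariance at least $\sigma^2I$. We set
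\[
\gamma=\alpha^2/\mu,\qquad\phi=\max\{1,\gamma/\sigma\},\qquad\Gamma=k\phi .
\]

\subsection{The Constraint Generation Algorithm}
For a finite set $\cE_j\subset\cP$, the master problem is
\begin{equation}\label{master}
LB_j=\min_{\bm x\in\cX}\Big\{\bm c^T\bm x+\epsilon\max_{\bm p\in\cE_j}\|C(\bm x)\bm p\|+\frac1N\sum_{i=1}^N\max_{\bm p\in\cE_j}\bm p^T(\bm b_i-A_i\bm x)\Big\}.
\end{equation}
It is an SOCP if $\cX$ is a polytope, and $LB_j\le f^*$. Algorithm \ref{alg} is the method of \cite{wang} with all subproblems solved to optimality. The first master solution of \cite{wang} plays the role of $\bm x_0$. The stopping test there uses the best upper bound so far, and so it is met no later than ours.

\begin{algorithm}[h]
\caption{Constraint generation for \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bm x_0\in\cX$, a possibly empty set $\cE_0\subseteq\cE$, a tolerance $\tau\ge0$
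\FOR{$j=0,1,2,\dots$}
\STATE If $j\ge1$, solve \eqref{master} for $\bm x_j$ and $LB_j$.
\STATE For each $i\in[N]$, find $\bm q_{ij}\in\cE$ maximizing $\bm p^T\bm u_{ij}$, where $\bm u_{ij}=\bm b_i-A_i\bm x_j$.
\STATE Find $\bm q_{0j}\in\cE$ maximizing $\|C(\bm x_j)\bm p\|$.
\STATE If $j\ge1$ and $f(\bm x_j)-LB_j\le\tau$, return $\bm x_j$.
\STATE Set $\cE_{j+1}=\cE_j\cup\{\bm q_{0j},\dots,\bm q_{Nj}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. We also consider \emph{$\zeta$-inexact runs}, in which Step 3 returns any points $\bm q_{ij}\in\cP$ with $\bm q_{ij}^T\bm u_{ij}\ge h(\bm u_{ij})-\zeta$.

An iteration $j\ge1$ is \emph{regular} if $\max_{\bm p\in\cE_j}\|C(\bm x_j)\bm p\|=R(\bm x_j)$. Every other iteration refines the Wasserstein term by a new norm maximizer. In Examples \ref{ex-full} and \ref{ex-order}, the norm maximizers do not depend on $\bm x$. Step 4 is then needed only for $j=0$, and \emph{all iterations $j\ge1$ are regular}.

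\subsection{Comparisons with Existing Results}
\begin{itemize}
\item \textbf{Finite termination:} The bound of \cite{wang} counts dual extreme points. The bounds stated for multicut and partially aggregated L-shaped methods \cite{birge,biel} are exponential in $k$ and grow with $N$. Pools of dual solutions are also studied in \cite{kothari}, and extreme point generation for DR problems in \cite{qi}. We know of no earlier polynomial bound for the exact termination of Algorithm \ref{alg} with a general recourse polytope.

\item \textbf{Dependence on the tolerance:} The standard bound for Kelley's method is of order $\tau^{-n}$, see \cite{lan}. With a strongly convex term in the master, it improves to $O(1/\tau)$, and to $O(\log(1/\tau))$ for smooth losses \cite{teo}. The first of these two rates is tight for single-cut methods in high dimension \cite{zhang}. The losses in \eqref{prob} are nonsmooth for every realization of the samples.

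\item \textbf{Condition numbers:} Regularized cutting-plane methods are dual to fully corrective Frank--Wolfe methods. The linear rates of the latter depend on condition measures such as the pyramidal width \cite{lacoste}, which can be exponentially small even for Gaussian polytopes \cite{rademacher}. No such measure appears in Theorem \ref{t-approx}, and the geometry of $\cP$ enters Theorem \ref{t-exact} only through a logarithm.

\item \textbf{Borrowed ideas:} The $O(1/N)$ influence of one sample is the stability property of \cite{bousquet}. The sum over faces in Lemma \ref{l-transfer} is modeled on the local Steiner formula \cite{schneider}. The product potential in Lemma \ref{l-count} comes from Radzik's analysis of the discrete Newton method \cite{radzik}. We prove the versions that we need.
\end{itemize}

\section{The Optimal Multipliers under Perturbed Samples}\label{s-dual}
Replace $\bm x$, $A_i$, $\bm b_i$ and $f$ by $\mu\bm x/\alpha$, $A_i/\alpha$, $\bm b_i/\gamma$ and $f/\gamma$. This leaves $\cP$ and the iteration count unchanged, and turns $D$, $\tau$ and $\zeta$ into $\mu D/\alpha$, $\tau/\gamma$ and $\zeta/\gamma$. Hence, in this section, in Section \ref{s-count} and in the proofs of Theorems \ref{t-approx} and \ref{t-exact}, we assume that
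\[
\alpha=\mu=1\quad\text{and all densities are bounded by }\phi .
\]
The arguments use only that $\psi$ is deterministic, continuous and strongly convex.

\subsection{The Distribution of One Multiplier}
Call $(\bm u,\bm p)$ a \emph{normal pair} if $\bm p\in\cP$ and $\bm p^T\bm u=h(\bm u)$. Let $\bm x^*$ be the unique solution of \eqref{prob}, and let $\bm u_i=\bm b_i-A_i\bm x^*$. By the minimax theorem, there are multipliers $\bm p_i$ such that each $(\bm u_i,\bm p_i)$ is a normal pair and
\begin{equation}\label{saddle}
\psi(\bm x)+\frac1N\sum_{i=1}^N\bm p_i^T(\bm b_i-A_i\bm x)\ge f^*\quad\text{for all }\bm x\in\cX,
\end{equation}
with equality at $\bm x^*$. The vector $(\bm p_1,\dots,\bm p_N)/N$ is a subgradient of $f^*$, viewed as a convex function of $(\bm b_1,\dots,\bm b_N)$. It is therefore almost surely unique, and measurable.

Let $F_i$ be the face of $\cP$ that contains $\bm p_i$ in its relative interior. We call $i$ a \emph{vertex sample} if $\dim F_i=0$ and an \emph{edge sample} if $\dim F_i=1$. Since $\bm x^*$ depends on $\bm b_i$, the vector $\bm u_i$ need not have a density. The next lemma controls this dependence.

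\begin{lem}\label{l-transfer}
Let Assumptions \ref{a1}--\ref{a3} hold and $N\ge8\Gamma^2$. Fix $i$ and condition on all the other samples. There are functions $\bar\rho_1,\dots,\bar\rho_k:\R\to[0,\phi]$, with $\prod_{l\in I}\int\bar\rho_l\le2$ for every $I\subseteq[k]$, that have the following property.

Let $0\le d\le k$. Let $\omega$ and $\omega_J$, for $J\subseteq[k]$ with $|J|=d$, be nonnegative Borel functions such that $\omega(\bm u,\bm p)\le\omega_J(\bm p_J,\bm u_{-J})$ for all normal pairs and all $J$. Then
\begin{equation}\label{transfer}
\mathbb E\big[\omega(\bm u_i,\bm p_i)\bm1_{\{\dim F_i=d\}}\big]\le\Big(\frac\phi N\Big)^d\sum_{|J|=d}\int_{[0,1]^d}\int_{\R^{k-d}}\omega_J(\bm y,\bm\theta)\prod_{l\notin J}\bar\rho_l(\theta_l)\,\mathrm d\bm\theta\,\mathrm d\bm y .
\end{equation}
\end{lem}

\begin{proof}
For $\bm p\in\R^k$, let $\bm x(\bm p)$ be the minimizer over $\cX$ of
\[
\psi(\bm x)+\frac1N\sum_{i'\ne i}h(\bm b_{i'}-A_{i'}\bm x)-\frac1N\bm p^TA_i\bm x ,
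\]
and let $G(\bm p)=A_i\bm x(\bm p)$. The map $G$ does not depend on $\bm b_i$, and it is $(1/N)$-Lipschitz by strong convexity. In \eqref{saddle}, replacing the linear terms with $i'\ne i$ by $h$ can only increase the left side, and it keeps equality at $\bm x^*$. Hence $\bm x^*=\bm x(\bm p_i)$, and
\begin{equation}\label{fixed}
\bm b_i=\bm u_i+G(\bm p_i).
\end{equation}

Let $\rho_l$ be the density of the $l$-th entry of $\bm b_i$, and define
\[
\bar\rho_l(\theta)=\sup\{\rho_l(\theta'+G_l(\bm0)):|\theta'-\theta|\le\sqrt k/N\}.
\]
Unimodality gives $\int\bar\rho_l\le1+2\phi\sqrt k/N$. Any product of these integrals is thus at most $\exp(2\Gamma^2/N)\le2$. For $\bm p\in\cP$, the density of $\bm b_i$ at $\bm u+G(\bm p)$ is at most $\bar\rho(\bm u)=\prod_l\bar\rho_l(u_l)$.

Let $F$ be a face of dimension $d$. Its normal cone $\cK_F$ has dimension $k-d$ and is orthogonal to $F$. By Hadamard's inequality, the Jacobian of $\Theta(\bm u,\bm p)=\bm u+G(\bm p)$ on $\cK_F\times F$ is at most $N^{-d}$ in absolute value. The area formula \cite[Sec.~3.3]{evans} states that
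\[
\int\sum_{\bm v\in\Theta^{-1}(\bm b)}\varphi(\bm v)\,\mathrm d\bm b=\int\varphi(\bm v)\,|\det\nabla\Theta(\bm v)|\,\mathrm d\bm v
\]
for a Lipschitz map $\Theta$ between $k$-dimensional spaces and a Borel function $\varphi\ge0$. Together with \eqref{fixed}, it bounds the left side of \eqref{transfer} by
\begin{equation}\label{faces}
N^{-d}\sum_{\dim F=d}\int_{\cK_F}\int_F\omega(\bm u,\bm p)\bar\rho(\bm u)\,\mathrm d\bm p\,\mathrm d\bm u .
\end{equation}

Let $c_J(F)$ be the absolute Jacobian of $\bm p\mapsto\bm p_J$ on $F$. Complementary minors of an orthogonal matrix have equal absolute values, so $c_J(F)$ is also the absolute Jacobian of $\bm u\mapsto\bm u_{-J}$ on $\cK_F$. The map $(\bm u,\bm p)\mapsto(\bm p_J,\bm u_{-J})$ therefore has absolute Jacobian $c_J(F)^2$, and it is injective if $c_J(F)>0$. By the Cauchy--Binet formula, $\sum_Jc_J(F)^2=1$.

For fixed $J$, the images belonging to distinct faces overlap in a null set. Indeed, let $(\bm u,\bm p)$ and $(\bm u',\bm p')$ be relative interior points of $\cK_F\times F$ and $\cK_{F'}\times F'$ with the same image. Then $\bm u-\bm u'$ and $\bm p-\bm p'$ have disjoint supports, so
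\[
\bm u^T(\bm p-\bm p')+\bm u'^T(\bm p'-\bm p)=0 .
\]
Both terms are nonnegative, and hence both vanish. Thus $\bm p'\in F$ and $\bm p\in F'$, which gives $F=F'$.

Now insert $1=\sum_Jc_J(F)^2$ into \eqref{faces}, bound $\bar\rho_l$ by $\phi$ for $l\in J$, and change variables. This gives \eqref{transfer}.
\end{proof}

\subsection{The Shape of the Near-optimal Dual Sets}
For a function $\varphi$ of several variables, write
\[
\Delta_{l,\kappa}\varphi(\bm u)=\varphi(\bm u+\kappa\bm e_l)+\varphi(\bm u-\kappa\bm e_l)-2\varphi(\bm u).
\]
If $\varphi$ is convex and its slopes in coordinate $l$ lie in $[0,1]$, then
\begin{equation}\label{second}
\Delta_{l,\kappa}\varphi\ge0,\qquad\int_\R\Delta_{l,\kappa}\varphi(\bm u)\,\mathrm du_l\le\kappa^2 .
\end{equation}
This holds because, along the line of integration, $\Delta_{l,\kappa}\varphi$ is the convolution of $\max\{\kappa-|\cdot|,0\}$ with the second derivative of $\varphi$, a measure of mass at most one. We need one more fact about functions of one variable.

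\begin{lem}\label{l-line}
Let $\chi$ be convex and piecewise linear on a closed interval $I\subseteq[0,1]$. Let $t>0$ and let $Z$ be a positive integer. For an interior point $y$ that is not a breakpoint, define
\[
E_y(y')=\chi(y')-\chi(y)-\chi'(y)(y'-y),\qquad\ell(y)=\max\{|y'-y|:y'\in I,\ E_y(y')\le t\}.
\]
For all $y\in I$ outside a set of length at most $30/Z$, both points $y'=y\pm\ell(y)/Z^2$ belong to $I$ and satisfy $E_y(y')\le t/(4Z^2)$.
\end{lem}

\begin{proof}
The graph of $\chi'$, with its jumps filled in, is a monotone curve. Cut it from left to right into finitely many arcs whose bounding rectangles have area $t$, except that the last area may be smaller. Let $w_l$ be the width of arc $l$, and let $w_l=0$ if there is no such arc.

Suppose that $(y,\chi'(y))$ lies on arc $l$. If the curve continues beyond arc $l+1$, the slope there exceeds $\chi'(y)$ by at least $t/w_{l+1}$. Hence $E_y>t$ at all points more than $w_{l+1}$ beyond that arc. The same argument applies on the left, and so
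\[
\ell(y)\le L_l:=w_l+2w_{l-1}+2w_{l+1},\qquad\sum_lL_l\le5 .
\]

Next cut each arc into $2Z$ subarcs whose bounding rectangles have area at most $t/(4Z^2)$. To do so, rescale the rectangle of the arc to the unit square and let the sum of the two coordinates increase by $1/Z$ along each subarc. If the rectangle is degenerate, any subdivision works.

Suppose that $y$ is farther than $L_l/Z^2$ from the abscissas of all $2Z+1$ subdivision points of arc $l$. Then $y$ and $y\pm\ell(y)/Z^2$ lie within the horizontal range of a single subarc. There $E_y$ is at most the area of its rectangle, as required. The remaining points have total length at most $\sum_l2(2Z+1)L_l/Z^2\le30/Z$.
\end{proof}

Fix $\delta\in(0,1)$ and an integer $\Lambda\ge1$. A \emph{level} is one of the numbers $2^{-\Lambda},2^{-\Lambda+1},\dots,2^\Lambda$, so there are at most $3\Lambda$ levels. Set
\begin{equation}\label{param}
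Z=\lceil1000\,\Gamma\Lambda/\delta\rceil,\qquad M=Z^2,\qquad H=4Z^{7/2}.
\end{equation}

\begin{defi}\label{d-tame}
For a normal pair $(\bm u,\bm p)$, let $\cC(t)=\{\bm w\in\cP-\bm p:-\bm w^T\bm u\le t\}$. The pair is \emph{tame at $t$} if the following two conditions hold.
\begin{enumerate}
\item There are $\bm v^+,\bm v^-\in\cC(t/(4M))$ such that each point of $\cC(t)$ is within distance $H\sqrt t$ of $\lambda\bm v^+$ or $\lambda\bm v^-$ for some $\lambda\in[0,M]$.
\item All points of $\cC(t)$ are within distance $H\sqrt t$ of a single line.
\end{enumerate}
\end{defi}

Tameness will be used for edge samples. For vertex samples we use the quantity
\[
\osc(\bm u,r)=\frac1r\sum_{l=1}^k\Delta_{l,\,2r\sqrt k}\,h(\bm u).
\]
Let $(\bm u,\bm p)$ be a normal pair and $\|\bm s\|\le r$. If $\bm q\in\cP$ satisfies $\bm q^T(\bm u+\bm s)\ge h(\bm u+\bm s)-\zeta$, then
\begin{equation}\label{osc}
\|\bm q-\bm p\|\le\osc(\bm u,r)+\zeta/r .
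\end{equation}
To see this for $\bm q\ne\bm p$, consider the nonnegative convex function $\bar h(\bm s')=h(\bm u+\bm s')-\bm p^T(\bm u+\bm s')$. At $\bm s'=\bm s+r(\bm q-\bm p)/\|\bm q-\bm p\|$, its value is at least $(\bm q-\bm p)^T(\bm u+\bm s')\ge r\|\bm q-\bm p\|-\zeta$. This point is a convex combination of the points $\pm2r\sqrt k\,\bm e_l$, at which the values of $\bar h$ sum to $r\,\osc(\bm u,r)$.

\begin{theo}\label{t-struct}
Let Assumptions \ref{a1}--\ref{a3} hold and $N\ge8\Gamma^2/\delta$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] Every sample is a vertex sample or an edge sample.
\item[(b)] There are at most $8\Gamma/\delta$ edge samples.
\item[(c)] For every level $g$ and $r=\sqrt{2g}$, the sum of $\osc(\bm u_i,r)$ over the vertex samples is at most $NZ^2r$.
\item[(d)] For every edge sample, $(\bm u_i,\bm p_i)$ is tame at every level.
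\end{enumerate}
\end{theo}

\begin{proof}
We show that each statement fails with probability at most $\delta/4$.

Lemma \ref{l-transfer} with $\omega=\omega_J=1$ gives $\Pr\{\dim F_i=d\}\le2(\Gamma/N)^d/d!$. Hence (a) fails with probability at most $2N(\Gamma/N)^2\le\delta/4$. The expected number of edge samples is at most $2\Gamma$, so Markov's inequality gives the claim for (b).

Lemma \ref{l-transfer} with $d=0$, together with \eqref{second}, gives
\[
\mathbb E\big[\osc(\bm u_i,r)\bm1_{\{\dim F_i=0\}}\big]\le\frac1r\cdot k\cdot2\phi\cdot4kr^2=8k\Gamma r .
\]
By Markov's inequality and a union bound, (c) fails with probability at most $24k\Gamma\Lambda/Z^2\le\delta/4$.

For (d), fix a level $t$ and a coordinate $a$. Let $I$ be the projection of $\cP$ onto this coordinate. For $y\in I$ and $\bm\theta\in\R^{k-1}$, define
\[
h_y(\bm\theta)=\max\{\bm\theta^T\bm q_{-a}:\bm q\in\cP,\ q_a=y\},\qquad\chi_{\bm\theta}(y)=-h_y(\bm\theta).
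\]
The function $h_y$ is convex with slopes in $[0,1]$, and $\chi_{\bm\theta}$ is convex and piecewise linear. Put $\kappa=2\sqrt{t/(\Gamma Z)}$. Call $(y,\bm\theta)$ \emph{good} if
\begin{itemize}
\item $y$ is an interior point of $I$, is not a breakpoint of $\chi_{\bm\theta}$, and satisfies the conclusion of Lemma \ref{l-line} for $\chi_{\bm\theta}$;
\item $\Delta_{l,\kappa}h_y(\bm\theta)\le t$ for all $l\ne a$.
\end{itemize}
These conditions and tameness define semialgebraic sets, which are Borel. Consider the measure $\prod_{l\ne a}\bar\rho_l(\theta_l)\,\mathrm d\bm\theta\,\mathrm dy$ on $I\times\R^{k-1}$. By Lemma \ref{l-line}, the first condition fails on a set of measure at most $60/Z$. By \eqref{second}, the second fails on a set of measure at most $2k\phi\kappa^2/t=8/Z$.

We claim that a normal pair $(\bm u,\bm p)$ is tame at $t$ if $(y,\bm\theta)=(p_a,\bm u_{-a})$ is good. Optimality of $\bm p$ gives $\bm\theta^T\bm p_{-a}=h_y(\bm\theta)$. Let $\bm w\in\cC(t)$ have $w_a=0$. Then $\bm p+\bm w$ is feasible in the definition of $h_y(\bm\theta)$, with value at least $h_y(\bm\theta)-t$. Using $\bm p+\bm w$ at one of the points $\bm\theta\pm\kappa\bm e_l$ and $\bm p$ at the other gives
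\[
\kappa|w_l|\le\Delta_{l,\kappa}h_y(\bm\theta)+t\le2t .
\]
Thus $\|\bm w\|\le\sqrt{k\Gamma Zt}$. With $r_0=Z^{3/2}\sqrt t$, we have shown that
\begin{equation}\label{slice}
\bm w\in\cC(t),\ w_a=0\quad\Longrightarrow\quad\|\bm w\|\le r_0 .
\end{equation}

Next, the minimum of $\bm u^T(\bm p-\bm q)$ over $\bm q\in\cP$ with $q_a=y'$ equals $\chi_{\bm\theta}(y')-\chi_{\bm\theta}(y)-u_a(y'-y)$. This is nonnegative for all $y'\in I$. Hence $u_a=\chi'_{\bm\theta}(y)$, and the minimum is $E_y(y')$. It follows that $|w_a|\le\ell(y)$ on $\cC(t)$. By goodness, there are $\bm v^\pm\in\cC(t/(4M))$ with $v_a^\pm=\pm\ell(y)/M$.

The set $\cC(t)$ is convex, so \eqref{slice} gives $\|\bm v^++\bm v^-\|\le2r_0$. Let $\bm w\in\cC(t)$ have $w_a=\lambda\ell(y)/M$ with $\lambda\in[0,M]$. Applying \eqref{slice} to $(\bm w+\lambda\bm v^-)/(1+\lambda)$ gives
\[
\|\bm w+\lambda\bm v^-\|\le(1+M)r_0,\qquad\|\bm w-\lambda\bm v^+\|\le(1+3M)r_0\le H\sqrt t .
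\]
For $w_a\le0$, the same bounds hold with $\bm v^+$ and $\bm v^-$ exchanged. This proves both parts of Definition \ref{d-tame}, with the line $\R\bm v^+$.

Finally, apply Lemma \ref{l-transfer} with $d=1$. Let $\omega$ indicate the pairs that are not tame at $t$, and let $\omega_{\{a\}}$ indicate the points of $I\times\R^{k-1}$ that are not good. The expected number of edge samples that are not tame at $t$ is at most $N\cdot(\phi/N)\cdot k\cdot68/Z$. Summing over the levels, (d) fails with probability at most $204\Gamma\Lambda/Z\le\delta/4$.
\end{proof}

\section{The Iteration Complexity}\label{s-iter}
The event in Theorem \ref{t-struct} concerns only the solution of \eqref{prob}. On this event the analysis is deterministic, so it applies to all starting points and tie-breaking rules at once.

\subsection{Counting the Regular Iterations}\label{s-count}
For a regular iteration $j$, define
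\[
g_j=f^*-LB_j,\qquad d_{ij}=\min_{\bm q\in\cE_j}(\bm p_i-\bm q)^T\bm u_{ij}.
\]
Thus $d_{ij}$ measures how far the cuts of sample $i$ fall below its optimal multiplier at $\bm x_j$.

\begin{lem}\label{l-basic}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $j$ be a regular iteration of a $\zeta$-inexact run. Then
\begin{align}
&\|\bm x_j-\bm x^*\|^2\le2g_j,\qquad\|\bm x_j-\bm x_{j'}\|^2\le2(g_j-g_{j'})\ \text{ for regular }j'>j,\label{dist}\\
&g_j\le f(\bm x_j)-LB_j\le\sqrt k\,\|\bm x_j-\bm x_{j'}\|+\zeta\ \text{ for }0\le j'<j,\label{upper}\\
&g_j\le\frac1N\sum_{i=1}^Nd_{ij}.\label{deficit}
\end{align}
\end{lem}

\begin{proof}
Let $f_j(\bm x)=\psi(\bm x)+\frac1N\sum_i\max_{\bm q\in\cE_j}\bm q^T(\bm b_i-A_i\bm x)$. This function dominates the master objective and agrees with it at $\bm x_j$. Hence $\bm x_j$ minimizes $f_j$, and $f_j(\bm x)\ge LB_j+\|\bm x-\bm x_j\|^2/2$ on $\cX$. Since $f_j\le f_{j'}\le f$ for $j'>j$, taking $\bm x=\bm x^*$ and $\bm x=\bm x_{j'}$ gives \eqref{dist}.

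For any $\bm p\in\cP$, any $\bm x\in\cX$ and any iteration $j'$, the choice of $\bm q_{ij'}$ implies
\begin{equation}\label{old}
(\bm p-\bm q_{ij'})^T(\bm b_i-A_i\bm x)\le\|\bm p-\bm q_{ij'}\|\,\|\bm x-\bm x_{j'}\|+\zeta .
\end{equation}
If $j'<j$, then $\bm q_{ij'}\in\cE_j$. Since $\cP$ has diameter at most $\sqrt k$, \eqref{upper} follows. Subtracting $LB_j=f_j(\bm x_j)$ from both sides of \eqref{saddle} at $\bm x=\bm x_j$ gives \eqref{deficit}.
\end{proof}

\begin{lem}\label{l-count}
Let Assumptions \ref{a1}--\ref{a3} and statements (a)--(d) of Theorem \ref{t-struct} hold. Suppose that $2^\Lambda\ge2\sqrt kD$ and $\zeta\le2^{-\Lambda}/100$. Then every $\zeta$-inexact run has $O(Z^{17})$ regular iterations with $g_j>2^{-\Lambda}$.
\end{lem}

\begin{proof}
By \eqref{upper} with $j'=0$, every regular iteration has $g_j\le2^\Lambda$. Fix a level $g$ and put
\[
r=\sqrt{2g},\qquad\eta=\frac{\sqrt g}{300H^2}.
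\]
Split $(g/2,g]$ into $O(H^4)$ intervals of length at most $\eta^2/2$. A \emph{window} is the set of regular iterations whose gaps $g_j$ lie in one such interval. By \eqref{dist}, the iterates of a window are within distance $r$ of $\bm x^*$ and within distance $\eta$ of each other. We show that a window has $O(Z^2)$ elements. The total is then $O(\Lambda H^4Z^2)=O(Z^{17})$.

\emph{Step 1: Charging iterations to edge samples.}
Let $j'$ be the first iteration of a window and let $j$ be a later one. For a vertex sample, \eqref{old} and \eqref{osc} give
\[
d_{ij}\le\|\bm p_i-\bm q_{ij'}\|\,\eta+\zeta\le\osc(\bm u_i,r)\,\eta+2\zeta .
\]
By (c), the vertex samples contribute at most $Z^2r\eta+2\zeta\le g/4$ to the right side of \eqref{deficit}. Since $g_j>g/2$, statement (a) shows that some edge sample $i$ has $d_{ij}\ge g/4$. We charge $j$ to such a sample.

\emph{Step 2: The charged cuts are almost one-dimensional.}
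Fix an edge sample $i$ and write $(\bm u,\bm p)=(\bm u_i,\bm p_i)$. For an iteration $j$ of the window that is charged to $i$, let
\[
\bm s_j=\bm u_{ij}-\bm u,\qquad\bm w_j=\bm q_{ij}-\bm p,\qquad\beta_j=h(\bm u_{ij})-\bm p^T\bm u_{ij}+g/4 .
\]
Then $\|\bm s_j\|\le r$ and $g/4\le\beta_j\le\sqrt k\,r+g/4$. In particular, $\zeta\le\beta_j/25$. The definitions give
\begin{equation}\label{beta}
\bm w^T\bm u_{ij}\le\beta_j-g/4\ \text{ for all }\bm w\in\cP-\bm p,\qquad\bm w_j^T\bm u_{ij}\ge\beta_j-g/4-\zeta\ge-\zeta .
\end{equation}

By \eqref{old} at $\bm x^*$, we have $-\bm w_j^T\bm u\le\sqrt kD+\zeta\le2^\Lambda$. Let $t$ be the smallest level that is at least $\max\{g,-\bm w_j^T\bm u\}$. For each level, fix the two vectors of Definition \ref{d-tame}. By (d), one of the two vectors for $t$, say $\bm v$, satisfies
\[
\bm w_j=\lambda_j\bm v+\bm o_j,\qquad0\le\lambda_j\le M,\qquad\|\bm o_j\|\le H\sqrt t .
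\]
We call $(t,\bm v)$ the \emph{type} of $j$. There are at most $6\Lambda$ types.

We claim that $t\le144H^2\beta_j$. This is clear if $t=g$. Otherwise $-\bm w_j^T\bm u>t/2$, and \eqref{beta} gives
\[
\bm w_j^T\bm s_j>t/2-\zeta,\qquad\bm v^T\bm s_j\le\beta_j+t/(4M).
\]
Therefore $t/2-\zeta\le M\beta_j+t/4+Hr\sqrt t$. Moreover,
\[
Hr\sqrt t\le t/8+2H^2r^2\le t/8+16H^2\beta_j .
\]
Hence $t/8\le(1+M+16H^2)\beta_j\le18H^2\beta_j$, which proves the claim. It follows that
\begin{equation}\label{error}
\|\bm o_j\|\,\eta+\zeta\le\frac{12}{300}\sqrt{\beta_jg}+\frac{\beta_j}{25}\le\frac{\beta_j}8 .
\end{equation}

\emph{Step 3: A potential that decreases geometrically.}
Let $j<j'$ belong to the window, be charged to $i$, and have the same type $(t,\bm v)$. Put $\bm s=\bm u_{ij}-\bm u_{ij'}$, so that $\|\bm s\|\le\eta$. Since $\bm q_{ij}\in\cE_{j'}$ and $d_{ij'}\ge g/4$, we have $\bm w_j^T\bm u_{ij'}\le-g/4$. With \eqref{beta}, this yields
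\[
\bm w_j^T\bm s\ge\beta_j-\zeta,\qquad\bm w_{j'}^T\bm s\le\beta_j-\beta_{j'}+\zeta .
\]
By \eqref{error},
\begin{equation}\label{newton}
\lambda_j\,\bm v^T\bm s\ge\tfrac78\beta_j,\qquad\lambda_{j'}\,\bm v^T\bm s\le\beta_j-\tfrac78\beta_{j'} .
\end{equation}
Thus $\lambda_j>0$, and eliminating $\bm v^T\bm s$ gives $\lambda_{j'}/\lambda_j+\beta_{j'}/\beta_j\le8/7$. By the arithmetic-geometric mean inequality,
\[
\lambda_{j'}\beta_{j'}\le\tfrac{16}{49}\lambda_j\beta_j\le\tfrac13\lambda_j\beta_j .
\]

The potential $\lambda_j\beta_j$ is at most $M(\sqrt{2kg}+g/4)$. If $j$ is not the last iteration of its type, then \eqref{newton} and $\|\bm v\|\le\sqrt k$ give
\[
\lambda_j\beta_j\ge\frac{7\beta_j^2}{8\sqrt k\,\eta}\ge\frac{g^{3/2}}{\sqrt k}.
\]
The ratio of these two bounds is at most $2Mk2^\Lambda$. Hence each type occurs at most $2+\log_3(2Mk2^\Lambda)=O(Z)$ times. By (b), the window has at most $1+(8\Gamma/\delta)\cdot6\Lambda\cdot O(Z)=O(Z^2)$ elements.
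\end{proof}

\subsection{Termination with a Positive Tolerance}
The remaining results are stated in the units of Section \ref{s-form}.

\begin{theo}\label{t-approx}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $\delta\in(0,1)$, $N\ge8\Gamma^2/\delta$, $\tau>0$ and
\[
\Lambda=\Big\lceil\log_2\max\Big\{2,\ \frac{2\sqrt k\,\mu D}{\alpha},\ \frac{8k\gamma^2}{\tau^2}\Big\}\Big\rceil .
\]
With probability at least $1-\delta$, every run of Algorithm \ref{alg} has
\[
O\big((\Gamma\Lambda/\delta)^{17}\big)
\]
regular iterations. On the same event, the bound holds for every $\zeta$-inexact run with $\zeta\le\gamma2^{-\Lambda}/100$.
\end{theo}

\begin{proof}
Work in the normalized units, on the event of Theorem \ref{t-struct}. Lemma \ref{l-count} bounds the number of regular iterations with $g_j>2^{-\Lambda}$. If $j'<j$ are regular iterations with gaps at most $2^{-\Lambda}$, then \eqref{dist} and \eqref{upper} give
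\[
f(\bm x_j)-LB_j\le\sqrt{2k2^{-\Lambda}}+\zeta\le2\sqrt{2k2^{-\Lambda}}\le\tau .
\]
So there are at most two such iterations.
\end{proof}

The bound is the same for all polytopes in $[0,1]^k$. It therefore extends to dual sets with infinitely many extreme points, such as those of conic recourse problems.

\begin{coro}\label{c-convex}
In \eqref{prob} and Algorithm \ref{alg}, let $\cP$ be any nonempty compact convex subset of $[0,1]^k$, and let $\cE_0$ be finite. Let Assumptions \ref{a2} and \ref{a3} hold, and let $\delta$, $N$, $\tau$ and $\Lambda$ be as in Theorem \ref{t-approx}. With probability at least $1-2\delta$, every run has $O((\Gamma\Lambda/\delta)^{17})$ regular iterations.
\end{coro}

\begin{proof}
Let $\zeta=\gamma2^{-\Lambda}/100$. Choose $U_0>0$ so that, with probability at least $1-\delta$, we have $\|\bm b_i-A_i\bm x\|\le U_0$ for all $i$ and all $\bm x\in\cX$. Choose a polytope $\cP'$ with $\cP\subseteq\cP'\subseteq[0,1]^k$ at Hausdorff distance at most $\zeta/U_0$ from $\cP$. Define $f'\ge f$ by using the support function of $\cP'$ in \eqref{prob}, with $\psi$ unchanged. On the above event, the points $\bm q_{ij}$ are $\zeta$-optimal over $\cP'$, and each regular iterate still minimizes the function $f_j$ of Lemma \ref{l-basic}. The proof of Theorem \ref{t-approx} therefore applies to $f'$. Since $f'(\bm x_j)-LB_j\le\tau$ implies the stopping test for $f$, the bound follows.
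\end{proof}

\subsection{Exact Termination}
Let $\cP$ again be the polytope of Assumption \ref{a1}. Choose $\nu\in(0,1]$ such that distinct extreme points are at distance at least $\nu$, and no line is at distance less than $\nu$ from three distinct extreme points.

If $(B,\bm z)$ is rational with encoding length $L$, we can take $\log(1/\nu)$ polynomial in $L$. Indeed, the extreme points have polynomial encoding length \cite[Ch.~10]{schrijver}, and no three of them are collinear. Their distances and the areas of their triangles are thus at least $2^{-\mathrm{poly}(L)}$. On the other hand, a triangle in $[0,1]^k$ within distance $\nu$ of a line has area $O(\sqrt k\,\nu)$.

\begin{theo}\label{t-exact}
Let Assumptions \ref{a1}--\ref{a3} hold, $\delta\in(0,1)$ and $N\ge8\Gamma^2/\delta$. With probability at least $1-\delta$, every run of Algorithm \ref{alg} with $\tau=0$ returns the exact solution of \eqref{prob} after
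\[
O\left(\Big(\frac\Gamma\delta\,\log\frac{N(2+\mu D/\alpha)}{\nu}\Big)^{17}\right)
\]
regular iterations.
\end{theo}

\begin{proof}
In the normalized units, let $\Lambda=\lceil c_0\log_2(N(2+D)/\nu)\rceil$. We have $k\le N$ and $Z\le1001N\Lambda$. Hence a sufficiently large absolute constant $c_0$ ensures that
\[
2^\Lambda\ge2\sqrt kD,\qquad2^\Lambda>2048\,kN^2Z^{14}/\nu^4 .
\]
Let $r=\sqrt{2\cdot2^{-\Lambda}}$, and let $t$ be the level in $[\sqrt k\,r,2\sqrt k\,r)$. Then $NZ^2r<\nu$ and $H\sqrt t<\nu$.

Work on the event of Theorem \ref{t-struct}. By Lemma \ref{l-count} with $\zeta=0$, it suffices to count the regular iterations with $g_j\le2^{-\Lambda}$. These satisfy $\|\bm x_j-\bm x^*\|\le r$.

For a vertex sample, \eqref{osc} and (c) give $\|\bm q_{ij}-\bm p_i\|\le NZ^2r<\nu$. Hence $\bm q_{ij}=\bm p_i$.

For an edge sample, \eqref{old} gives $\bm q_{ij}\in\bm p_i+\cC(t)$. This set also contains both endpoints of $F_i$. By (d), it lies within distance $H\sqrt t<\nu$ of a line, so it contains no third extreme point. Hence $\bm q_{ij}$ is an endpoint of $F_i$.

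After the first such iteration, the pool contains the multiplier of every vertex sample and one endpoint of every edge $F_i$. A later regular iteration that does not stop has $\bm q_{ij}\notin\cE_j$ for some $i\in[N]$, because otherwise $f(\bm x_j)=LB_j$. It therefore adds the second endpoint of one of these edges. By (b), this happens at most $8\Gamma/\delta$ times.

Each iteration that is not regular adds a new extreme point, so the run is finite. At termination, $f(\bm x_j)\le LB_j\le f^*$.
\end{proof}

For the model of Example \ref{ex-full}, this replaces the $O(|\cE|)$ bound of \cite[Theorem 3]{wang} by a polynomial bound on all iterations.

\begin{coro}\label{c-full}
Consider Example \ref{ex-full} with rational $(B,\bm z)$ of encoding length $L$. Let Assumption \ref{a3} hold with $\alpha\ge1$, let $\delta\in(0,1)$, and suppose that
\[
N\ge\frac{8k^2}{\delta},\qquad\frac{k\alpha^2(1+r_{\cX}^2)^{3/2}}{\sigma}\sqrt{\frac{8}{\delta N}}\le\epsilon\le1 .
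\]
With probability at least $1-\delta$, Algorithm \ref{alg} with $\tau=0$ returns the exact solution of the DR problem after a total number of iterations that is polynomial in $L$, $\alpha$, $r_{\cX}$, $1/\epsilon$, $1/\sigma$, $1/\delta$ and $\log N$. Only one norm maximization is needed.
\end{coro}

\begin{proof}
Take $\mu=\epsilon(1+r_{\cX}^2)^{-3/2}$ and $D=2r_{\cX}$. The hypotheses give $N\ge8\Gamma^2/\delta$ and $\mu D/\alpha\le1$. All iterations $j\ge1$ are regular, and $\bm q_{00}$ solves Step 4 in each of them. Since $k\le L$ and $\log(1/\nu)$ is polynomial in $L$, Theorem \ref{t-exact} gives the result.
\end{proof}

The smallest admissible radius is of order $N^{-1/2}$, which is also the order used in the finite-sample guarantees of \cite{gao}.

\section{Conclusion}\label{s-con}
We have given a smoothed analysis of constraint generation for DR two-stage linear programs over 1-Wasserstein balls. With a bounded dual polyhedron, a strongly convex Wasserstein term and $N\ge8\Gamma^2/\delta$ perturbed samples, the number of regular iterations is polynomial with probability at least $1-\delta$, even for exact termination. If all entries of the technology matrix and the right-hand side are uncertain, this bounds the whole algorithm for every such recourse polytope. We have not tried to optimize the exponent. We also have not shown that the sample-size condition is necessary, and for general affine uncertainty we have no polynomial bound on the iterations that refine the Wasserstein term.

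\end{document}
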